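# Rate-Optimal Private Contiguous-Block Retrieval: Logarithmic Upload for Long Blocks, Linear Upload for Short Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Private Contiguous-Block Retrieval (PCBR)*, a user obtains $D$ consecutive messages out of $K$ from $N\ge2$ replicated, non-colluding servers and hides the position of the block from each server. Issa and Heidarzadeh determined the optimal retrieval rate and found that it equals the converse bound for multi-message Private Information Retrieval (MPIR). We ask how many query bits are needed to attain this rate exactly. In the known schemes, this upload cost is at least linear in $K-D$. We show that, for fixed $N$ and bounded $K/D$, the minimum is $\Theta(\log(1+\min\{D,K-D\}))$, whereas every MPIR scheme of the same rate needs at least $(K-D)/4$ bits. The upper bound is attained over every finite field by a balanced $\{0,1\}$-linear scheme whose subpacketization level depends only on $N$ and $\lceil K/D\rceil$. The lower bounds hold for all single-round, zero-error schemes, linear or not, at every message length. We also locate the block length at which the saving disappears. For fixed $N$ and $K\to\infty$, the minimum upload cost is at most $K^{o(1)}$ when $D=\omega(K/\log K)$, and it is $\Theta(K)$ when $D\le K/(3\log_NK)$.

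## I. Introduction

This paper studies the upload cost of *Private Contiguous-Block Retrieval (PCBR)*, a problem introduced by Issa and Heidarzadeh [1]. Each of $N$ non-colluding servers stores the same $K$ messages. A user wants $D$ messages with consecutive indices, and no server may learn which of the $K-D+1$ blocks is wanted. The optimal retrieval rate was found in [1], using a converse from [2]. We ask how short the queries can be at that rate.

The question arises when a long stretch of finely segmented data is requested, such as part of a log or a video. If every stored segment contributes to the query, then finer segmentation makes the query longer even though the download stays the same.

For single-message Private Information Retrieval (PIR) [3], [4], the optimal rate requires long queries. Tian, Sun, and Chen [5] attain capacity with $(K-1)\log N$ bits per server and prove this optimal among decomposable codes. Sun and Jafar [6] prove the same bound for arbitrary codes under a maximum-download metric. Schemes with sublinear communication, such as those in [3], [7], operate below capacity.

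The known rate-optimal PCBR schemes also have linear upload cost. The scheme of [1] draws an independent permutation for every message that is not common to all demands. A cheaper scheme follows by combining [1] and [5]: every block has one message in each residue class modulo $D$, so the code of [5] can be run on each class. This costs $(K-D)\log N$ bits per server. One can also use a multi-message PIR (MPIR) scheme [8], which hides an arbitrary $D$-subset, but we show that MPIR at this rate always needs linear upload.

For long blocks, we reduce the upload cost exponentially and prove that the new order is optimal. The rate converse is tight only at a few block positions. At distance $t$ from such a position, it leaves room for a number of extra messages proportional to $t$. We construct a scheme that delivers extra messages in this proportion with no extra download. When $N$ and $K/D$ are bounded, logarithmically many enlarged blocks then cover all demands, and each costs a bounded number of query bits. Conversely, we show that every scale of $t$ forces additional entropy into the queries of any scheme.

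The room for extra messages shrinks exponentially with $K/D$, and we show that linear upload is unavoidable for short blocks. For fixed $N$, the change occurs when $D$ is of order $K/\log K$.

## II. Problem Setup

We write $[i:j]=\{i,\dots,j\}$, and $\log$ has base $2$. Let $N\ge2$ and $1\le D<K$, and fix a finite field $\mathbb F$. The messages $X_1,\dots,X_K$ are independent and uniform on $\mathbb F^L$. Their entries are called *subpackets*, and $L$ is the *subpacketization level*. We write $X_J=(X_i)_{i\in J}$. The candidate demands are the sets $W=[k-D+1:k]$ with $k\in[D:K]$.

A scheme gives server $n$ a finite query set $\mathcal Q_n$. Each $q\in\mathcal Q_n$ has an answer $A_{n,q}$, which is a function of the messages. Given $W$, the user draws queries $(Q_1,\dots,Q_N)$ independently of the messages. As in [1], we impose two conditions.

- *Correctness:* for every query tuple of positive probability, the $N$ answers determine $X_W$.
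- *Privacy:* the distribution of each $Q_n$ is the same for all $W$.

An MPIR scheme satisfies these conditions for all $D$-subsets $W$. A scheme is *balanced $\{0,1\}$-linear* if its answers are lists of sums of distinct subpackets, and all servers have the same query length and the same answer length.

We use $H$ for entropy in bits, and $\bar H=H/(L\log|\mathbb F|)$ for entropy in units of one message. The *retrieval rate* is $D/\sum_n\bar H(A_{n,Q_n}\mid Q_n)$. Define
$$
\Phi(x)=\sum_{i=0}^{x-1}N^{-\lfloor i/D\rfloor},\qquad\text{so that}\qquad \Phi(x+D)=D+\frac{\Phi(x)}{N}. \tag{1}
$$
By [1, Theorem 1] and [2, Theorem 1], the largest rate of any PCBR scheme is $R=D/\Phi(K)$. We call a scheme of rate $R$ *rate-optimal*.

Following [5], the *upload cost* is
$$
U=\sum_{n=1}^N\log|\mathcal Q_n|.
$$
Let $U^*$ be its minimum over all rate-optimal PCBR schemes and all $L$. Our aim is to bound $U^*$ from below for arbitrary schemes and from above by balanced $\{0,1\}$-linear ones.

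The following benchmark makes the combination of [1] and [5] precise. For $K'$ messages, the code of [5] has $L=N-1$, downloads $\sum_{i=0}^{K'-1}N^{-i}$ messages on average, and uses $N^{K'-1}$ queries per server. Running it on each residue class modulo $D$ downloads $\Phi(K)$ messages on average. Hence
$$
U^*\le N(K-D)\log N. \tag{2}
$$

## III. Main Results

Define
$$
f=\lfloor K/D\rfloor,\qquad g=\lceil K/D\rceil,\qquad D_0=\min\{D,K-D\},\qquad \Gamma=N^{\max\{f-2,\,0\}/2}.
$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $N$, $K$, $D$ and every finite field, there is a rate-optimal balanced $\{0,1\}$-linear PCBR scheme with*
$$
U\le N^{Cg}\log(1+D_0).
$$
*Its subpacketization level depends only on $N$ and $g$ and is at most $N^{Cg}$.*

The scheme is built from copies of one small scheme for overlapping pairs. The copies are grouped into batches of geometrically increasing size, and all copies in a batch share one query.

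**Theorem 2.** *Every rate-optimal PCBR scheme satisfies*
$$
U\ \ge\ \sum_{n=1}^NH(Q_n)\ \ge\ \frac{\Gamma}{192}\ln\!\Big(1+\frac{16D_0}{\Gamma}\Big). \tag{3}
$$
*If $N^{f-2}\ge 8KD$, it also satisfies $\sum_nH(Q_n)\ge (K-D)/8$.*

**Theorem 3.** *Every MPIR scheme of rate $R$ satisfies $U\ge\sum_nH(Q_n)\ge (K-D)/4$.*

Both lower bounds follow from one entropy inequality. It uses a random branch of the $N$-ary tree of decoding sets introduced in [6]. At capacity in single-message PIR, the answers agree exactly once the demand is known [5]. For most blocks in PCBR they need only agree approximately, and our inequality accounts for the accumulated error.

**Corollary 1.** *Fix $N$.*

1. *If $K/D$ is bounded, then $U^*=\Theta(\log(1+D_0))$.*
2. *If $K\to\infty$ and $D=\omega(K/\log K)$, then $U^*\le K^{o(1)}$.*
3. *If $K\to\infty$ and $D\le K/(3\log_NK)$, then $U^*=\Theta(K)$.*

*Proof.* Part 1 follows from Theorem 1 and (3), since $\Gamma$ is bounded. Part 2 follows from Theorem 1, since $g=o(\log K)$. In part 3, we have $N^{f-2}\ge K^3/N^3\ge8KD$ for large $K$, so Theorem 2 and (2) apply. ∎

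**Remark 1.** When $D\mid K$, MPIR attains the rate $R$ [8], so contiguity gives no gain in rate. For fixed $N$ and fixed integer $K/D\ge2$, it nevertheless lowers the upload cost from $\Omega(K)$ to $\Theta(\log K)$. The logarithmic lower bound does not follow from counting demands, because one tuple of answers can contain many blocks.

**Remark 2.** An exponential dependence on $K/D$ in Theorem 1 is unavoidable: for $D_0\ge\Gamma^2$, (3) gives $U^*\ge(\Gamma/384)\ln(1+D_0)$. The constants in the two exponents do not match, so we do not determine the order of $U^*$ when $K/D$ grows slowly. Our subpacketization level is also larger than the level $N^g$ of [1], and we do not claim that it is minimal.

## IV. Converse Proofs

Label each query with its server, $\sigma=(n,q)$, and write $A_\sigma=A_{n,q}$. Let $\mu$ be the distribution of $(n,Q_n)$ when $n$ is uniform on $[1:N]$. By privacy, $\mu$ does not depend on the demand. For a tuple $\Sigma=(\Sigma(1),\dots,\Sigma(N))$ of labelled queries, let $A_\Sigma$ be the list of its answers.

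In this section, $\bar H$ is taken over the messages with the queries fixed, and $\mathbb E$ then averages over the queries.

### A. Bounding the Disagreement Among the Answers

Define
$$
h(J)=\mathbb E_{\sigma\sim\mu}\,\bar H(A_\sigma\mid X_J),\qquad
e(W)=\mathbb E\,\bar H(A_\Sigma\mid A_{\Sigma(n)},X_W).
$$
In $e(W)$, the tuple $\Sigma$ is drawn for demand $W$, and $n$ is independent and uniform. Thus $e(W)$ measures how much the answers differ once $X_W$ is known. Abbreviate
$$
\phi(k)=h([1:k]),\qquad e_k=e([k-D+1:k]).
$$

For every tuple $\Sigma$ used for $W$ and every $n$, correctness gives
$$
\begin{aligned}
\sum_{n'}\bar H(A_{\Sigma(n')}\mid X_J)&\ge \bar H(A_\Sigma\mid X_J)\\
&=|W\setminus J|+\bar H(A_{\Sigma(n)}\mid X_{J\cup W})+\bar H(A_\Sigma\mid A_{\Sigma(n)},X_{J\cup W}).
\end{aligned}
$$
Averaging gives the standard inequality of [4], [2]:
$$
Nh(J)\ge|W\setminus J|+h(J\cup W). \tag{4}
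$$
At rate $R$ we have $Nh(\emptyset)=\Phi(K)$. Taking $J=\emptyset$ and keeping the last term then gives
$$
e(W)\le\Phi(K)-D-h(W). \tag{5}
$$

**Lemma 1.** *Let $\eta=N^{-\max\{f-1,1\}}$. In every rate-optimal PCBR scheme:*

- *(a) $e_k\le\eta\cdot(k\bmod D)$ for all $k\in[D:K]$;*
- *(b) $\phi(D)\le(K-D)/N$, and $\phi(D)-\phi(D+t)\le\eta t$ for all $t\in[0:D_0]$.*

*Proof.* If $t\in[0:D_0]$, then $K-t\ge\max\{D,K-D\}$, so
$$
\Phi(K)-\Phi(K-t)\le tN^{-\lfloor(K-t)/D\rfloor}\le\eta t. \tag{6}
$$

(a) Let $a=k\bmod D$, which is at most $D_0$. Cut $[a+1:K]$ from the left into intervals of length $D$ and a shorter remainder. One of the full intervals is $W=[k-D+1:k]$. Starting from $J=W$, apply (4) to the other full intervals in turn. Then apply it to $[K-D+1:K]$, which contains the remainder. This gives $D+h(W)\ge\Phi(K-a)$. Now use (5) and (6).

(b) By (5) and (1),
$$
\phi(D)\le\Phi(K)-D=\Phi(K-D)/N\le(K-D)/N.
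$$
Cutting $[D+t+1:K]$ as in (a) and applying (4) gives
$$
\phi(D+t)\ge\Phi(K-D-t)/N=\Phi(K-t)-D.
$$
Subtract and use (6). ∎

### B. Lower Bounding the Query Entropy

**Lemma 2.** *Let $D=k_0<k_1<\dots<k_m\le K$, and suppose that $d_i=k_i-k_{i-1}\le D$ for all $i\in[1:m]$. Every PCBR scheme satisfies*
$$
\sum_{n=1}^NH(Q_n)\ge\sum_{i=1}^m\left[\frac12-\frac{\phi(k_{i-1})-\phi(k_i)}{2d_i}-\frac N{d_i}\sum_{l=0}^{i-1}e_{k_l}\right]. \tag{7}
$$

*Proof.* We run a random walk on labelled queries and show that its endpoint retains information about each step.

Draw $Z_{m+1}\sim\mu$. For $i=m,m-1,\dots,0$, proceed as follows.

1. Draw a query tuple $\Sigma_i$ for the demand $[k_i-D+1:k_i]$, conditioned on containing $Z_{i+1}$. Privacy makes this conditioning well defined.
2. Draw $B_i$ uniformly from $[1:N]$, independently of everything drawn so far, and put $Z_i=\Sigma_i(B_i)$.

By induction, each $\Sigma_i$ has the unconditioned query distribution of its demand, and each $Z_i$ has distribution $\mu$. The server label of $Z_0$ is $B_0$, so $H(Z_0\mid B_0)=\frac1N\sum_nH(Q_n)$.

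Let $G_i=(\Sigma_m,B_m,\dots,\Sigma_{i+1},B_{i+1},\Sigma_i)$. For $i\ge1$, the variable $B_i$ is uniform given $(G_i,B_0)$. The chain rule therefore gives
$$
\frac1N\sum_nH(Q_n)\ge\sum_{i=1}^mI(Z_0;B_i\mid G_i,B_0)\ge\sum_{i=1}^m\big[\log N-H(B_i\mid Z_0,\Sigma_i)\big]. \tag{8}
$$

Fix $i\ge1$, and put $F=X_{[1:k_{i-1}]}$ and $Y=X_{[k_{i-1}+1:k_i]}$. Define the following functions of $(Z_0,\Sigma_i)$:
$$
w_n=\min\Big\{1,\ \frac{\bar H(A_{\Sigma_i(n)}\mid A_{Z_0},F)}{d_i}\Big\},\qquad
\theta=\frac{\bar H(Y\mid A_{Z_0},F)}{d_i}\in[0,1].
$$
Since $d_i\le D$, the answers to $\Sigma_i$ determine $Y$. Subadditivity of entropy gives $\sum_nw_n\ge\theta$. Because $2^{-w}\le1-w/2$ on $[0,1]$, it follows that
$$
\sum_n2^{-w_n}\le N\Big(1-\frac\theta{2N}\Big).
$$
Entropy is at most the cross-entropy with the distribution proportional to $2^{-w_n}$. Using $\log(1-x)\le-x$, we obtain
$$
H(B_i\mid Z_0,\Sigma_i)\le\mathbb E\,w_{B_i}+\mathbb E\log\sum_n2^{-w_n}\le\mathbb E\,w_{B_i}+\log N-\frac{\mathbb E\,\theta}{2N}. \tag{9}
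$$

It remains to estimate the two expectations. We have
$$
\bar H(Y\mid A_{Z_0},F)=d_i-\bar H(A_{Z_0}\mid F)+\bar H(A_{Z_0}\mid F,Y),
$$
and $Z_0\sim\mu$. Hence
$$
\mathbb E\,\theta=1-\frac{\phi(k_{i-1})-\phi(k_i)}{d_i}. \tag{10}
$$
Next, the triangle inequality for conditional entropy gives
$$
d_i\,\mathbb E\,w_{B_i}\le\mathbb E\,\bar H(A_{Z_i}\mid A_{Z_0},F)\le\sum_{l=0}^{i-1}\mathbb E\,\bar H(A_{Z_{l+1}}\mid A_{Z_l},F)\le\sum_{l=0}^{i-1}e_{k_l}. \tag{11}
$$
For the last step, note that $Z_{l+1}$ belongs to $\Sigma_l$, that $Z_l$ is a uniformly chosen entry of $\Sigma_l$, and that $F$ contains the demand of $\Sigma_l$.

Substituting (9)–(11) into (8) proves (7). ∎

### C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Put $\gamma=16/\Gamma\le16$. Then $N\eta=\Gamma^{-2}=\gamma^2/256$. Since $N\ge2$, we have $\eta\le1/2$ and $\eta/\gamma\le1/32$.

Define $t_0=0$ and $t_i=\lfloor(1+\gamma)t_{i-1}\rfloor+1$. Let $m\ge1$ be the last index with $t_m\le D_0$, and apply Lemma 2 with $k_i=D+t_i$. Then $\gamma t_{i-1}<d_i\le D$.

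By Lemma 1(b) and the monotonicity of $\phi$,
$$
\frac{\phi(k_{i-1})-\phi(k_i)}{2d_i}\le\frac{\eta t_i}{2d_i}\le\frac\eta2\Big(1+\frac1\gamma\Big)\le\frac{17}{64}.
$$
By Lemma 1(a) and the inequality $t_l\ge(1+\gamma)t_{l-1}$,
$$
\frac N{d_i}\sum_{l<i}e_{k_l}\le\frac{N\eta}{d_i}\cdot\frac{1+\gamma}{\gamma}\,t_{i-1}\le\frac{N\eta(1+\gamma)}{\gamma^2}\le\frac{17}{256}.
$$
Each term of (7) is therefore at least $43/256>1/6$.

The recursion also gives $1+\gamma t_i\le(1+\gamma)^i$. Hence
$$
1+\gamma D_0<(1+\gamma)^{m+1}\le\exp(2m\gamma).
$$
Thus $\sum_nH(Q_n)\ge m/6\ge\ln(1+\gamma D_0)/(12\gamma)$, which is (3).

For the second claim, take $k_i=D+i$ and $m=K-D$. The differences of $\phi$ in (7) add up to at most $\phi(D)\le(K-D)/2$. Therefore
$$
\sum_nH(Q_n)\ge(K-D)\Big(\frac14-NK\max_ke_k\Big). \tag{12}
$$
If $N^{f-2}\ge8KD$, Lemma 1(a) gives $NK\max_ke_k\le KDN^{2-f}\le1/8$. ∎

*Proof of Theorem 3.* In an MPIR scheme, (4) holds for every $D$-subset. Cut the complement of $W$ into $D$-subsets and a smaller remainder. Repeated use of (4) gives $D+h(W)\ge\Phi(K)$, so $e(W)=0$ by (5). An MPIR scheme of rate $R$ is a rate-optimal PCBR scheme, so (12) applies with all $e_k=0$. ∎

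## V. Achievability Proofs

We now prove Theorem 1. We first construct a scheme for overlapping pairs in which certain demands yield extra symbols. We then use these extra symbols to serve many blocks with the same queries.

### A. A Scheme for Overlapping Pairs

We work with auxiliary vectors over $\mathbb F$, called *words*, whose entries are called *symbols*. A *sum* adds one symbol from each word in a nonempty set of words, called its *support*. Decoding uses only subtraction, so the words need not be independent.

Prescribing the number of sums with each support, and reusing symbols decoded at other servers, are techniques from [4], [8], [2]. The extra symbols come from making some words appear more often than others.

**Lemma 3.** *Let $p\ge2$ and $\ell=\frac12(N-1)(2N(N+1))^p$. Take $p$ "light" words and $p$ "heavy" words, each with at least $\ell$ symbols. There is a fixed list of $2\ell(1-N^{-p})/(N-1)$ supports, with repetitions, that has the following property. By asking each server for one sum per entry of the list, and using no symbol twice at the same server, the user can perform either of these tasks:*

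- *(a) recover $\ell$ symbols from each of any chosen light word and any chosen heavy word;*
- *(b) recover $\ell+1$ symbols from each of any two chosen heavy words that have at least $\ell+1$ symbols.*

*Proof.* For a set $V$ of words, let $T_V$ be a product with one factor per word. The factor is

- $N-1$ for a word in $V$,
- $N+1$ for a light word outside $V$,
- $2$ for a heavy word outside $V$.

List each nonempty $V$ exactly $T_V$ times. The list has length
$$
(2N(N+1))^p-(2(N+1))^p=\frac{2\ell(1-N^{-p})}{N-1}.
$$
Each word occurs in at most $\frac{N-1}{N+1}(2N(N+1))^p\le\ell$ entries.

Let $x,y$ be the chosen words. Call a sum *pure*, *single*, or *double* if its support contains zero, one, or two of them. For a set $I$ of other words, let $\omega_I$ be the product $T_I$ with the factors of $x$ and $y$ removed. Put $\omega=\sum_I\omega_I$, including $I=\emptyset$. At each server, the numbers of sums are $\omega_I$ times the entries below, except that there are no sums with empty support.

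| Support | $I$ | $I\cup\{x\}$ | $I\cup\{y\}$ | $I\cup\{x,y\}$ |
|---|---|---|---|---|
| $x$ light, $y$ heavy | $2(N+1)$ | $2(N-1)$ | $N^2-1$ | $(N-1)^2$ |
| $x,y$ heavy | $4$ | $2(N-1)$ | $2(N-1)$ | $(N-1)^2$ |

For each $I\ne\emptyset$, we will partition these sums into *bundles* containing one sum from each server. One sum in each bundle is its *reference*. Each bundle receives its own symbol of every word in $I$, shared by all $N$ of its sums. Every bundle has a sum at server 1, so this uses at most $\ell$ symbols of each word.

Subtracting the reference cancels the words in $I$. Sums with $I=\emptyset$ need no cancellation. Below, a symbol is *new* if it has not yet been assigned at any server.

(a) Here $\omega=(2N(N+1))^{p-1}$ and $\ell=N(N^2-1)\omega$. The last three entries of the first row add up to $N-1$ times the first entry. We can therefore form the bundles so that each has a pure reference and $N-1$ sums that are not pure.

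Give a new symbol of $x$ to every sum containing $x$. Give a new symbol of $y$ to every single sum containing $y$. Each rule uses $N(N^2-1)\omega=\ell$ symbols. In the $(N-1)^2\omega$ double sums of a server, use distinct symbols of $y$ taken from the single sums of another server, which has $(N^2-1)\omega$ of them. The user decodes the single sums first and the double sums next.

(b) Here $\omega=(2N)^p(N+1)^{p-2}$ and $\ell=(N-1)(N+1)^2\omega/2$. For each $I\ne\emptyset$, a server has $N-1$ times as many single sums as pure sums. Bundle these with pure references, and give a new symbol to every single sum. This recovers $2N(N-1)\omega$ symbols of each chosen word. The number still needed from each is
$$
\nu=\ell+1-2N(N-1)\omega=\tfrac12(N-1)^3\omega+1.
$$

For $I\ne\emptyset$, bundle the double sums among themselves and choose the references arbitrarily. Initially, fill all $(N-1)^2\omega$ double sums of each server with distinct symbols of $x$ and $y$ from the single sums of the other servers. For each word, $2(N-1)^2\omega$ such symbols are available.

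Over all servers, the number of double sums that are not references is
$$
N(N-1)^2\omega-(N-1)^2(\omega-\omega_\emptyset)=(N-1)^3\omega+(N-1)^2\omega_\emptyset\ge2\nu,
$$
because $\omega_\emptyset=(N+1)^p2^{p-2}\ge2$. In $\nu$ of them, replace the symbol of $x$ by a new one. In another $\nu$, do the same for $y$. After its reference, if any, is subtracted, each modified sum contains exactly one unknown symbol. ∎

**Lemma 4.** *Let $p\ge2$ and $P=(p-1)\ell$. Take words $u_1,v_1,\dots,u_p,v_p$, each with $P+1$ symbols. There is a scheme in which each server returns $2P(1-N^{-p})/(N-1)$ sums and the user chooses one of the following modes.*

- *Aligned mode $j\in[1:p]$ recovers at least $P$ symbols of each of $u_j$ and $v_j$.*
- *Split mode $j\in[1:p-1]$ recovers all symbols of $v_j$ and $u_{j+1}$.*

*Each server has at most $((P+1)!)^{2p}$ possible queries, and the distribution of its query does not depend on the mode.*

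*Proof.* Use $p-1$ copies of Lemma 3. In copy $c$, let $u_j$ be light and $v_j$ heavy for $j\le c$, and reverse these roles for $j>c$. Each word supplies a separate set of $\ell$ symbols to each copy. The remaining symbols of $v_c$ and $u_{c+1}$ go to copy $c$. Those of $u_1$ and $v_p$ are unused.

In copy $c$, split mode $c$ chooses two heavy words, so task (b) applies. Every other mode chooses a light word and a heavy word, so task (a) applies. This proves the recovery claims.

In each copy, the user first relabels the symbols of every word by an independent, uniformly random permutation. The supports are fixed, and no symbol repeats at a server. For each word and copy, the server therefore sees an independent, uniformly random list of distinct positions, whose length does not depend on the mode. The lists for one word have at most $(P+1)!$ possible values in total. ∎

### B. Achievable Scheme for $D\mid K$

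Consider $pD'$ messages and block length $D'$, where $p\ge2$. Take $P$ from Lemma 4, let $L$ be a multiple of $2P$, and put $r=D'L/(2P)$.

Divide the messages into $p$ consecutive *tiles* of $D'$ messages. List the $2rP$ subpackets of tile $j$ in order. For $s\in[1:rP]$, let $\lambda_{j,s}$ be the $s$th subpacket from the left and $\rho_{j,s}$ the $s$th from the right. For $s>rP$, set $\lambda_{j,s}=\rho_{j,s}=0$.

*Units.* The scheme runs $r$ instances of Lemma 4, called *units*. For unit $k\in[1:r]$, define
$$
\alpha=[(k-1)P+1:kP],\qquad\beta=[(k-1)(P+1)+1:k(P+1)].
$$
Fix an injection $\psi:\alpha\setminus\beta\to\beta\setminus\alpha$. It misses exactly one element of $\beta\setminus\alpha$. The word $u_j$ of unit $k$ consists of the $P+1$ symbols
$$
\lambda_{j,s}\ \ (s\in\alpha\cap\beta),\qquad
\lambda_{j,s}+\lambda_{j,\psi(s)}\ \ (s\in\alpha\setminus\beta),\qquad
\sum_{s\in\alpha\cup\beta}\lambda_{j,s}. \tag{13}
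$$
The word $v_j$ is defined in the same way from the $\rho_{j,s}$. Different words of a unit involve disjoint sets of subpackets. Hence every returned sum has coefficients in $\{0,1\}$.

*Batches.* Define
$$
\kappa_0=0,\qquad\kappa_{i+1}=\lfloor(1+1/P)\kappa_i\rfloor+1.
$$
Batch $i$ consists of the units in $[\kappa_i+1:\kappa_{i+1}]\cap[1:r]$. For each nonempty batch, the user independently generates one query tuple of Lemma 4. Each server applies its query to every unit in that batch.

*Modes.* Write the demand as the last $D'-t$ messages of tile $j$ together with the first $t$ messages of tile $j+1$. Here $0\le t<D'$, and $t=0$ if $j=p$. Put
$$
a=tL/P,\qquad b=\min\{a,2r-a\}.
$$
Let $\kappa$ be the largest $\kappa_i$ not exceeding $b$. Since $b$ is an integer,
$$
\kappa P\le bP\le\kappa(P+1). \tag{14}
$$
Units $1,\dots,\kappa$ use split mode $j$. The remaining units use aligned mode $j'$, where $j'=j$ if $a\le r$ and $j'=j+1$ otherwise. All units in a batch thus have the same mode. If $t=0$, no unit uses a split mode.

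### C. Achievable Scheme for General $K$ and $D$

We use the partition from [1]. Let $M=K-D(g-1)$, and define
$$
S_1=\{i\in[1:K]:(i-1)\bmod D<M\},\qquad S_2=[1:K]\setminus S_1.
$$
Then $|S_1|=gM$ and $|S_2|=(g-1)(D-M)$. Every demand consists of $M$ consecutive elements of $S_1$ and $D-M$ consecutive elements of $S_2$.

Run the scheme of Section V-B on $S_1$ with $(p,D')=(g,M)$. If $S_2\ne\emptyset$ and $g\ge3$, run it independently on $S_2$ with $(p,D')=(g-1,D-M)$. If $g=2$, every demand contains $S_2$, and the user downloads a fixed $1/N$ share of $X_{S_2}$ from each server.

All divisibility requirements hold for
$$
L=\max\{g-2,1\}\,(g-1)(N-1)\,(2N(N+1))^g. \tag{15}
$$

### D. Proof of Achievable Rate and Upload Cost

In Section V-B, each server returns
$$
r\cdot\frac{2P(1-N^{-p})}{N-1}=\frac{D'L}{N}\sum_{i=0}^{p-1}N^{-i}
$$
sums. The direct download for $g=2$ obeys the right-hand formula with $p=1$. The total download is therefore
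$$
L\Big(M\sum_{i=0}^{g-1}N^{-i}+(D-M)\sum_{i=0}^{g-2}N^{-i}\Big)=L\,\Phi(K).
$$
The rate is thus at least $R$, which is the maximum possible. All servers have the same query format and answer length, so the scheme is balanced.

For $i\ge1$, we have $\kappa_i\ge(1+1/P)^{i-1}\ge2^{(i-1)/P}$. Batch $i$ is nonempty only if $\kappa_i<r$, so there are at most $2+P\log r$ batches. In each of the at most two runs of Section V-B, we have $D'\le D_0$. Taking $P$ to be its value for $p=g$, we obtain
$$
U\le2N\,\big(2+P\log(D_0L)\big)\cdot2g\,(P+1)\log(P+1).
$$
By (15), $P\le L\le g^2N(3N^2)^g$. Hence $L\le N^{Cg}$ and $U\le N^{Cg}\log(1+D_0)$ for an absolute constant $C$.

### E. Proof of Correctness

It suffices to consider the scheme of Section V-B. In unit $k$, every element of $\beta\setminus\alpha$ exceeds $kP$. Every element of $\alpha\setminus\beta$ is at most $(k-1)(P+1)$. The word (13) can therefore be decoded in two directions.

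- *Outward.* Suppose $\lambda_{j,s}$ is known for all $s>kP$. Removing known terms leaves the $P$ subpackets indexed by $\alpha$ and their sum. Any $P$ symbols of the word then determine $\lambda_{j,s}$ for all $s\in\alpha$.
- *Inward.* Suppose $\lambda_{j,s}$ is known for all $s\le(k-1)(P+1)$. Removing known terms leaves all but one of the subpackets indexed by $\beta$, together with the sum of all of them. The full word then determines $\lambda_{j,s}$ for all $s\in\beta$.

The same statements hold for $\rho$.

Decode the split units inward, in the order $k=1,\dots,\kappa$. The first step needs no prior knowledge. This gives $\rho_{j,s}$ and $\lambda_{j+1,s}$ for all $s\le\kappa(P+1)$.

Decode the aligned units outward, in the order $k=r,\dots,\kappa+1$. The first step needs only the zero padding. This gives $\lambda_{j',s}$ and $\rho_{j',s}$ for all $s>\kappa P$.

By (14), the user now has
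$$
\rho_{j,s},\ \lambda_{j+1,s}\quad(s\le bP),\qquad\qquad\lambda_{j',s},\ \rho_{j',s}\quad(s>bP).
$$
If $a\le r$, then $j'=j$ and $bP=tL$. These subpackets are all of tile $j$ except its first $t$ messages, together with the first $t$ messages of tile $j+1$.

If $a>r$, then $j'=j+1$ and $bP=(D'-t)L$. These subpackets are the last $D'-t$ messages of tile $j$, together with all of tile $j+1$ except its last $D'-t$ messages.

In both cases, the user recovers the demand.

### F. Proof of Privacy

The sets $S_1$ and $S_2$, the words, and the batches depend only on $(N,K,D)$. The demand affects only the mode of each batch. Given the demand, the batch queries received by a server are independent. By Lemma 4, each has a distribution that does not depend on its mode. Their joint distribution is therefore the same for every demand. This completes the proof of Theorem 1. ∎

## VI. An Illustrative Example

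Let $N=2$ and $K=2D$. Lemma 4 gives $P=72$ in this case, but a smaller construction achieves $P=8$. Write $a,b,c,d$ for the words $u_1,v_1,u_2,v_2$. For now, give $b$ five symbols and the other words four each. Table I lists the queries after random relabeling.

**Table I.** Queries in the three modes.

| Aligned 1, Server 1 | Aligned 1, Server 2 | Split, Server 1 | Split, Server 2 | Aligned 2, Server 1 | Aligned 2, Server 2 |
|---|---|---|---|---|---|
| $b_1$ | $b_2$ | $b_1$ | $b_2$ | $b_1$ | $b_2$ |
| $c_1$ | $c_2$ | $c_1$ | $c_2$ | $c_1$ | $c_2$ |
| $b_3+c_2$ | $b_4+c_1$ | $b_3+c_2$ | $b_1+c_3$ | $b_2+c_3$ | $b_1+c_4$ |
| $a_1+b_2$ | $a_2+b_1$ | $a_1+b_2$ | $a_1+b_4$ | $a_1+b_3$ | $a_2+b_4$ |
| $c_3+d_1$ | $c_4+d_2$ | $c_3+d_1$ | $c_4+d_1$ | $c_2+d_1$ | $c_1+d_2$ |
| $a_3+b_4+c_4+d_2$ | $a_4+b_3+c_3+d_1$ | $a_2+b_4+c_4+d_2$ | $a_2+b_5+c_1+d_2$ | $a_2+b_4+c_4+d_3$ | $a_1+b_3+c_3+d_4$ |

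In aligned mode 1, the first four rows give $b_1,\dots,b_4,a_1,a_2$. Subtracting the other server's fifth row from each sixth row gives $a_3$ and $a_4$. Aligned mode 2 is symmetric.

In split mode, the first three rows give $b_1,b_2,b_3$ and $c_1,c_2,c_3$. The differences between the two servers in the last three rows give $b_4$, $c_4$, and $b_5$, in that order. The same download thus yields nine desired symbols instead of eight.

The supports agree in all modes and no symbol repeats at a server, so the mode is hidden. Each server has $12\cdot120\cdot24\cdot12<2^{19}$ possible queries. Combining this scheme with an independent copy of its mirror image gives the modes of Lemma 4 with $P=8$, using at most 38 bits per server.

Now take $L=16$, so that $r=D$. The batch boundaries are
$$
0,1,\dots,8,10,12,14,16,19,22,25,29,\dots
$$
For instance, suppose $D\ge18$ and the demand is $[9:D+8]$ or $[10:D+9]$. In both cases $\kappa=16$, and the user recovers all $D+1$ messages in $[9:D+9]$ at the optimal download for $D$ messages.

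There are at most $2+\log D/\log(9/8)$ batches. For $D=2^{20}$, this means at most 119 batches and a total upload of at most $9{,}044$ bits, at rate $R=2/3$. The benchmark (2) uses $2{,}097{,}152$ bits, and by Theorem 3 every MPIR scheme of this rate needs at least $262{,}144$ bits.
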